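# Nonelementary Convergence Times of Pure Exploitation for the Lagged Asset Acquisition Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nascimento and Powell proved that their ADP-lagged algorithm, which learns the slopes of a concave value function without exploring, converges almost surely. We ask how long this takes. With the visit-count stepsize that they suggest, no fixed tower of exponentials bounds the time, even for one period, one price, and small noise. When $M$ units are fairly priced, the first order of all $M$ comes after a tower of $2M-2$ exponentials, and the last slope converges like the reciprocal of a $2M$-fold iterated logarithm. For a single unit with expected profit $\Delta$, the number of wrong decisions is exponential in $\Delta^{-1/2}$, and the worst-case regret after $N$ iterations has order $N/\log^2N$. We obtain exact limit laws in both cases. For stepsizes that decay like a smaller power of the visit count, we find the exact polynomial rate for one unit. It has a phase transition at the power $2/3$.

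*Key words:* approximate dynamic programming; stochastic approximation; rate of convergence; self-interacting random walk

*MSC subject classification:* Primary: 62L20, 93E35; secondary: 90C39, 60G50

## 1. Introduction

In the lagged asset acquisition problem, a buyer orders integer amounts of an asset at random prices, and later sells them against a random demand for a random unit reward. Nascimento and Powell [9] proposed the ADP-lagged algorithm for this problem. It stores the slopes of a concave approximation of the value function and always orders greedily. At the asset level that it reaches, it smooths a new observation into the two adjacent slopes and then restores concavity by a projection.

They proved that the slopes converge almost surely at all states visited infinitely often, and that the limiting decisions are optimal [9, Theorems 6.1 and 6.2]. Their example of an admissible stepsize is

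$$\alpha=\frac{1}{1+\text{number of visits to the current state}}.\tag{1}$$

This paper asks how fast that algorithm converges. In a one-period problem every observation is unbiased, and rule (1) looks like ordinary averaging. One therefore expects an error of order $n^{-1/2}$ after $n$ iterations.

This expectation is wrong. A slope lies between two asset levels and is updated from both, each time with the stepsize of the level being visited. One observation at a rarely visited level can thus erase what was learned at a frequently visited neighbor. The greedy rule then sends the algorithm to that neighbor, where the repair is slow. The repair raises the neighbor's count, so the next repair is slower still. We show that each such episode roughly squares the count, and that the effect compounds from level to level.

The convergence theory for this family of methods is asymptotic. It includes the leveling algorithm (Topaloglu and Powell [14]), SPAR (Powell et al. [12]), storage problems (Nascimento and Powell [10]), and Monotone-ADP (Jiang and Powell [6]). The rates in [9] are empirical, and we know of no proved rate for the ADP-lagged algorithm. Finite-time guarantees exist for different methods. These include biased gradient descent (Huh and Rusmevichientong [5]) and greedy planning with a learned model of the exogenous process (Liang et al. [7], Maran et al. [8]).

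Harmonic stepsizes are known to slow down Q-learning (Szepesvári [13], Even-Dar and Mansour [4], Wainwright [15]). There the error still decays like a power of $n$, and the loss comes from a long effective horizon. Antrobius and Zhang [1] show that visit-count stepsizes can converge where global ones diverge. In these works each estimate has a single counter. The closest analogue of our tower is the lower bound for the tree search method UCT (Coquelin and Munos [2], Orseau and Munos [11]), which comes from exploration bonuses compounding down a deep tree. Our instances have horizon one, and the algorithm has no bonus.

Our contributions, for an explicit family of one-period instances, are:

(a) a limit law for a hitting time that is a tower of height $2M-2$, together with the almost sure rate of convergence of the last slope;

(b) a limit law for the number of wrong decisions when a single unit is strictly profitable, and the exact order of the worst-case regret;

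(c) the exact exponent of the one-unit convergence time when (1) is raised to a power $\omega\in(1/2,1)$.

Sections 2 and 3 describe the instances and the algorithm. Section 4 collects the probabilistic conditions. Section 5 outlines the arguments, and §6 states and proves the theorems. Section 7 compares the algorithm with ordinary averaging, and §8 concludes. Lemmas are proved in the appendix.

## 2. Problem formulation and model

We use one purchasing period and one price, so time and price indices are dropped. Fix an integer $M\ge1$, a price $K\ge3$, and a margin $\Delta\in[0,1/2]$. In the instance $\mathcal I(M,K,\Delta)$, the buyer orders $R\in\{0,\dots,M\}$ units at price $K$. The demand equals $M$, and the unit reward is

$$\hat r=K+\Delta+\eta,\qquad \mathbb P\{\eta=1\}=\mathbb P\{\eta=-1\}=\tfrac12 .$$

These instances meet all the assumptions of [9]. Every optimal slope is $v^*(i)=K+\Delta$, every sample slope is $\hat r$, and the order $R$ has expected profit $\Delta R$. If $\Delta>0$, the only optimal order is $M$. If $\Delta=0$, all orders are optimal.

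We let $K$ grow. Dividing all monetary quantities by $K$ changes no decision, so this is the limit of small noise at a fixed price.

## 3. Algorithmic strategy

We start from the slopes $\bar v^0\equiv0$ and write $y_i=\bar v(i)-K$. Figure 1 is the algorithm of [9] on our instances, with ties broken toward the smaller order. It has a parameter $\omega\in(1/2,1]$. The value $\omega=1$ gives rule (1), with the current visit included in the count. Every such $\omega$ satisfies the stepsize conditions of [9].

> **Step 0.** Set $y_i=-K$ for $1\le i\le M$, and $c_R=1$ for $0\le R\le M$.
>
> **Step 1.** Order $R$ units, where $R$ is the number of positive $y_i$.
>
> **Step 2.** Increase $c_R$ by one, set $\alpha=c_R^{-\omega}$, and draw a sign $\eta$.
>
> **Step 3.** For $i\in\{R,R+1\}\cap\{1,\dots,M\}$, replace $y_i$ by $(1-\alpha)y_i+\alpha(\Delta+\eta)$.
>
> **Step 4.** (Level projection.) Replace $y_i$ by $\max(y_i,y_R)$ for $i<R$, and by $\min(y_i,y_{R+1})$ for $i>R+1$. Return to Step 1.
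>
> FIGURE 1. The ADP-lagged algorithm on $\mathcal I(M,K,\Delta)$.

After every iteration, $1+\Delta\ge y_1\ge\dots\ge y_M\ge-K$. The algorithm is *at level* $R$ when its next order is $R$. A visit to $R$ leaves $y_i$ positive for $i<R$ and nonpositive for $i>R+1$. Hence the level changes by at most one per iteration. We call these changes *ascents* and *descents*.

The $j$th *round above* $R$ runs from the $j$th ascent from $R$ to the next return to $R$. A round is *simple* if it visits only level $R+1$. It is *clean* if its first sign is $-1$. We write $J_R$ for the number of rounds above $R$ completed so far, and set $J_M=0$.

## 4. Theoretical conditions and assumptions

In the spirit of Rubin's construction for reinforced processes (see Davis [3]), we give each level its own independent sequence of signs. The visit that raises $c_R$ to $c$ uses the sign $\eta_R(c)$. This does not change the law of the algorithm. Define

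$$S_R(c)=\sum_{k=2}^c\eta_R(k),\qquad \sigma_R(h)=\min\{c:S_R(c)=h\},\qquad d_R(c)=-\min_{1\le k\le c}S_R(k).$$

Whether an iteration opens a round is determined by the past. Therefore the first signs of the rounds above a given level are independent and fair. If there are only finitely many rounds, we continue this sequence with further independent signs.

For $0<\epsilon\le1/20$, consider the following conditions, each required at every level.

CONDITION 1 (C1). $|S_R(c)|\le c^{1/(2-\epsilon)}$ for all $c\ge K/2$.

CONDITION 2 (C2). Both $\max_{k\le c}S_R(k)$ and $d_R(c)$ are at least $c^{1/(2+\epsilon)}$ for all $c\ge K^{\epsilon/2}$.

CONDITION 3 (C3). For all $j\ge\sqrt K$, at least $j/3$ of the first $j$ rounds above $R$ are clean. Moreover, rounds $i$ and $i+1$ are both clean for some $i\in[(1-\epsilon)j,\,j-2]$.

LEMMA 4.1. *There are $C,\kappa>0$, depending only on $\epsilon$, such that (C1)–(C3) hold with probability at least $1-CMK^{-\kappa}$.*

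Evaluating (C1) and (C2) at $c=\sigma_R(h)$ gives, for integers $h>K$,

$$h^{2-\epsilon}\le\sigma_R(h)\le h^{2+\epsilon},\qquad d_R(\sigma_R(h))\ge h^{1-\epsilon}.\tag{2}$$

For general $\omega$, put $\alpha_c=c^{-\omega}$ and $b(c)=\prod_{k=2}^c(1-\alpha_k)$. Starting from $Y_R(1)=0$, define

$$Y_R(c)=(1-\alpha_c)Y_R(c-1)+\alpha_c\eta_R(c),\qquad X_R(c)=\frac{\Delta+Y_R(c)}{b(c)}.$$

Note that $|Y_R|\le1$. When $\omega=1$, we have $b(c)=1/c$ and $X_R(c)=\Delta c+S_R(c)$.

LEMMA 4.2. *Let $\epsilon>0$. In (ii) and (iii), assume $\omega+\epsilon<1$.*

(i) *Almost surely, $|Y_R(c)|\le c^{-\omega/2+\epsilon}$ for all large $c$.*

(ii) *Almost surely, for all large $c$ there is $k\in(c,\,c+2c^{\omega+\epsilon}]$ with $b(k)/b(c)\le1/c$ and $Y_1(k)\le-c^{-\omega/2}$.*

(iii) *The probability that $X_1$ has a strict new minimum at $c$ is at most $Cc^{-\omega/2}$.*

Here and below, $C$ denotes a constant that may change from line to line and does not depend on $M$, $K$, or $\Delta$. "With high probability" means with probability tending to one.

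## 5. Sketch of the rate analysis

Take $\omega=1$ and $\Delta=0$. At level $R$, the quantity $c_Ry_{R+1}$ moves as a simple random walk, and an ascent occurs when it becomes positive. A round above $R$ typically leaves $y_{R+1}$ near $-1/c_{R+1}$. The walk must then climb a distance $c_R/c_{R+1}$, which takes about $(c_R/c_{R+1})^2$ steps. If $c_{R+1}$ is much smaller than $c_R$, each round nearly squares $c_R$.

While it climbs, the walk also sets about $\sqrt{c_R}$ new minima. These typically end rounds above $R-1$. Thus $\log\log J_{R-1}$ is comparable to $J_R$, and each level adds two exponentials. The proof must show that the ordering of the counters sustains itself, and that the projection does not suppress too many descents.

With one unit and $\Delta>0$, the drift eventually does the climbing. A round that ends at $c_1=m$ then multiplies $c_0$ by about $1+1/(\Delta m)$. Rounds end at the successive minima of $S_1$, so the logarithm of the product becomes a Brownian functional.

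When $\omega<1$, a round that ends at $c_1=m$ adds at most about $\log(1+m^{-\omega}/\Delta)$ to $c_0^{1-\omega}$, and such a round occurs with probability about $m^{-\omega/2}$. The total changes character when $\sum m^{-3\omega/2}$ starts to converge, that is, at $\omega=2/3$.

## 6. Rate analysis

We treat the slopes in §6.1, the decisions in §6.2, and other stepsizes in §6.3.

### 6.1. Convergence of the slopes

Let $\log_2^{(k)}$ and $\exp_2^{(k)}$ be the $k$-fold iterates of $\log_2$ and of $x\mapsto2^x$. In iterated logarithms, the logarithm of a number below one is read as zero. Let $\tau$ be the number of iterations before the first order of $M$ units.

THEOREM 6.1. *Let $\omega=1$ and $\Delta=0$. Let $K\to\infty$, with $M$ fixed or varying subject to $1\le M\le\log K$.*

(i) *If $M\ge2$, then for every $z>0$,*

$$\mathbb P\{\log_2^{(2M-2)}\tau>zK\}\longrightarrow\frac1{1+z}.$$

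(ii) *Put $\ell_n=\log_2^{(2M)}n$. With high probability, every level is visited infinitely often and the following hold as $n\to\infty$. Level $M$ is visited $\ell_n^{2+o(1)}$ times in the first $n$ iterations, and*

$$|\bar v^n(M)-v^*(M)|\le\ell_n^{-1+o(1)},\qquad \limsup_{n\to\infty}\ \ell_n\,|\bar v^n(M)-v^*(M)|=\infty .$$

PROOF. Fix $\epsilon\le1/20$. By Lemma 4.1, we may assume (C1)–(C3). We also assume that $K$ exceeds a threshold depending only on $\epsilon$. The proof rests on the ordering

$$c_{R+1}\le c_R^{\epsilon}\qquad(0\le R<M).\tag{3}$$

The first lemma describes the algorithm while (3) holds, and the second shows that (3) never fails.

LEMMA 6.1. *Suppose that (3) holds after each of the first $n$ iterations. Then the following hold for every $R<M$, through the end of iteration $n$.*

(i) *Up to and including the first ascent from $R+1$, and at all times if $R+1=M$, we have $J_R=d_{R+1}(c_{R+1})$. During this time, whenever the algorithm is at level $R+1$,*

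$$0<c_{R+1}y_{R+1}-S_{R+1}(c_{R+1})-d_{R+1}(c_{R+1})\le\tfrac12 .$$

(ii) *Once $J_R\ge1$, we have $y_{R+1}\ge-3/c_{R+1}$.*

(iii) *There are integers $\lfloor K\rfloor+1=h^R_1<\dots<h^R_{J_R+1}$ such that the $j$th ascent from $R$ occurs when $c_R$ reaches $\sigma_R(h_j^R)$. For $1\le j\le J_R$,*

$$K^{1.2^j}\le h^R_{j+1}\le(h_j^R)^{2+\epsilon}.$$

*If round $j$ is simple, then also $h^R_{j+1}\ge(h^R_j)^{2-4\epsilon}$.*

(iv) *If $R\ge1$ and $J_R\ge\sqrt K$, then $J_{R-1}\ge h^R_{\lceil(1-\epsilon)J_R\rceil}$.*

LEMMA 6.2. *The ordering (3) holds after every iteration.*

Some level is visited infinitely often, so by (3) level $0$ is. If $R<M$ is visited infinitely often, then Lemma 6.1(iii) and (2) give infinitely many ascents from $R$. Hence every level is visited infinitely often.

Consider the state after $n$ iterations, and put $J_{-1}=n$. If $0\le R<M$ and $J_R\ge\sqrt K$, then

$$h^R_{\lceil(1-\epsilon)J_R\rceil}\le J_{R-1}\le(h^R_{J_R+1})^3.\tag{4}$$

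For $R\ge1$, this follows from Lemma 6.1(iv), from $J_{R-1}\le c_R\le\sigma_R(h^R_{J_R+1})$, and from (2). For $R=0$, use $\sigma_0(h^0_{J_0})\le c_0\le\sigma_0(h^0_{J_0+1})$ together with $c_0-1\le n\le2c_0$, which follows from (3).

Write $\lambda=\log_2^{(2)}$. Inserting Lemma 6.1(iii) into (4) gives

$$J_R/5\le\lambda(J_{R-1})\le(1+\epsilon)J_R .\tag{5}$$

If all completed rounds above $R$ are simple, then $h^R_{j+1}\ge K^{(2-4\epsilon)^j}$. The lower bound in (5) then improves to $(1-5\epsilon)J_R$.

By (4), $J_R\ge\sqrt K$ implies the same inequality at all lower levels. We claim that

$$|\lambda^{(r+1)}(n)-\lambda(J_{r-1})|\le1\qquad(0\le r\le R).$$

The case $r=0$ is trivial. If the claim holds for $r$, then (5) places $\lambda^{(r+1)}(n)$ in $[J_r/6,\,2J_r]$. Since $J_r$ is large, one more application of $\lambda$ gives the claim for $r+1$. Consequently, if $J_R\ge\sqrt K$ and all completed rounds above $R$ are simple, then

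$$(1-5\epsilon)J_R-1\le\log_2^{(2R+2)}n\le(1+\epsilon)J_R+1.\tag{6}$$

*Part (i).* Take $n=\tau$ and $R=M-2$. All completed rounds above $M-2$ are simple. With $h=\lfloor K\rfloor+1$, Lemma 6.1 and (2) give

$$J_{M-2}=d_{M-1}(\sigma_{M-1}(h))\ge K^{1-\epsilon}.$$

By the gambler's ruin formula, $\mathbb P\{d_{M-1}(\sigma_{M-1}(h))\ge i\}=h/(h+i)$. Apply (6), let $K\to\infty$, and then let $\epsilon\to0$.

*Part (ii).* All rounds above $M-1$ are simple. By (6), the ratio $\ell_n/d_M(c_M)$ eventually lies in $[1/2,2]$. Lemma 4.1, applied for arbitrarily small $\epsilon$ and large $K$, shows that almost surely $d_M(c)=c^{1/2+o(1)}$ and $|S_M(c)|\le c^{1/2+o(1)}$. Hence $c_M=\ell_n^{2+o(1)}$. Parts (i) and (ii) of Lemma 6.1 now give $|y_M|\le\ell_n^{-1+o(1)}$.

Finally, put $Q(c)=(S_M(c)+d_M(c))\,d_M(c)/c$. Suppose that $c$ is large and $Q(c)>0$. The visit that raises $c_M$ to $c$ then leaves the algorithm at level $M$, with $\ell_ny_M\ge Q(c)/2$. By the Hewitt–Savage law, $\limsup Q(c)$ is almost surely constant. By Donsker's theorem, $Q(c)$ converges in law to an unbounded random variable. The constant is therefore infinite. □

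All orders are optimal in Theorem 6.1. A small change to the instance turns the delay into a late mistake of fixed size.

COROLLARY 6.1. *Let $\omega=1$, let $K$ be large, and let $2\le M\le\log K$. Modify $\mathcal I(M,K,0)$ by allowing $M+1$ units and letting the demand be $M$ or $M+1$ with equal probability, independently of $\hat r$. The only suboptimal order is then $M+1$, and it loses $K/2$ in expectation. The expected index of the last suboptimal order is at least $4^{-K-2}\exp_2^{(2M-2)}(K)$.*

PROOF. The new slope is $v^*(M+1)=K/2$. The first $\tau$ iterations are unchanged and leave $y_{M+1}=-K$. By Theorem 6.1(i), $\tau>\exp_2^{(2M-2)}(K)$ with probability at least $1/4$. With conditional probability at least $4^{-K-1}$, the next $\lfloor K\rfloor+1$ iterations all have sign $+1$ and demand $M+1$. They make $y_{M+1}$ positive, so the next order is $M+1$. □

### 6.2. Optimality of the decisions

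From now on $M=1$ and $\Delta>0$, and we write $y=y_1$. Ordering nothing is the wrong decision. Let $W$ be the total number of wrong decisions, and let $\theta$ be the index of the last one. We study the limit

$$\Delta\to0,\qquad K\to\infty,\qquad K\le1/\Delta,\tag{7}$$

in which $K$ may grow arbitrarily slowly.

At the $j$th ascent, let $c_0=a_j$ and $y=e_j$. At the $j$th descent, let $c_1=m_j$ and $y=-o_j$. Put $m_0=1$, and let $J$ be the total number of descents. The next lemma holds for every $\omega$.

LEMMA 6.3. *We have $0<e_j\le2a_j^{-\omega}$ and $0\le o_j<m_j^{-\omega}$. Moreover,*

$$X_0(a_1)=K+\Delta+\frac{e_1}{b(a_1)},\qquad X_0(a_{j+1})=X_0(a_j)+\frac{o_j}{b(a_j)}+\frac{e_{j+1}}{b(a_{j+1})}.\tag{8}$$

*The count $m_j$ is the first $c>m_{j-1}$ with $X_1(c)\le X_1(m_{j-1})-e_j/b(m_{j-1})$, and*

$$X_1(m_j)=X_1(m_{j-1})-\frac{e_j}{b(m_{j-1})}-\frac{o_j}{b(m_j)}.\tag{9}$$

*In particular, $X_1$ has a strict new minimum at each $m_j$ with $j\ge1$. Almost surely $J<\infty$, $W=a_{J+1}-1$, and $\theta=W+m_J-1$.*

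THEOREM 6.2. *Let $\omega=1$. In the limit (7), both $\sqrt\Delta\,\log W$ and $\sqrt\Delta\,\log\theta$ converge in law to*

$$Z=\int_0^\infty\frac{\max_{s\le t}B_s}{t(1+t)}\,dt,$$

*where $B$ is a standard Brownian motion. The limit is almost surely positive and has mean $\sqrt{2\pi}$.*

PROOF. Let $f(t)=\log(1+1/t)=\int_t^\infty ds/(s(1+s))$. Define

$$\Sigma=\sqrt\Delta\sum_{i\ge1}f(\Delta\sigma_1(-i))=\int_0^\infty\frac{\sqrt\Delta\,d_1(t/\Delta)}{t(1+t)}\,dt,$$

where $d_1$ is extended to a step function that vanishes below one. Doob's inequality gives $\|\sqrt\Delta\,d_1(t/\Delta)\|_2\le2\sqrt t$. Hence $\|\Sigma\|_2\le2\pi$, and the parts of the integral over $(0,1/A)$ and $(A,\infty)$ each have mean at most $4/\sqrt A$. Donsker's theorem on $[1/A,A]$ now shows that $\Sigma$ converges in law to $Z$. Also,

$$\mathbb EZ=\sqrt{2/\pi}\int_0^\infty \frac{dt}{\sqrt t\,(1+t)}=\sqrt{2\pi}.$$

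Since $W\le\theta$, it remains to bound $\sqrt\Delta\log\theta$ from above, and $\sqrt\Delta\log W$ from below, by $\Sigma$ up to errors that vanish in probability.

*(i) Upper bound.* Fix any $K$ and $\Delta>0$. After the $j$th descent, $c_0y$ starts above $-a_j/m_j$. It moves by independent steps of mean $\Delta$ and is stopped at a value of at most $2$. By Wald's identity, the conditional mean of $a_{j+1}$ is at most

$$a_j\Bigl(1+\frac1{\Delta m_j}\Bigr)+\frac2\Delta .$$

Likewise, $\mathbb Ea_1\le1+(K+2)/\Delta$. Put $\Pi_j=\prod_{i=1}^{j}(1+1/(\Delta m_i))$. The mean of $a_{(j\wedge J)+1}/\Pi_{j\wedge J}$ then increases by at most $(2/\Delta)\mathbb P\{J\ge j\}$ at step $j$. Fatou's lemma gives

$$\mathbb E[a_{J+1}/\Pi_J]\le1+(K+2+2\,\mathbb EJ)/\Delta.$$

By Hoeffding's inequality, $X_1$ has a new minimum at $c$ with probability at most $e^{-\Delta^2(c-1)/2}$. Thus $\mathbb EJ\le2\Delta^{-2}$ and $\mathbb Em_J\le C\Delta^{-4}$.

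A new minimum of $X_1$ is also a new minimum of $S_1$. Hence $m_j=\sigma_1(-s_j)$ for integers $0=s_0<s_1<\cdots$, and so $\log\Pi_J\le\Sigma/\sqrt\Delta$. Altogether,

$$\mathbb E\bigl[\theta\,e^{-\Sigma/\sqrt\Delta}\bigr]\le CK\Delta^{-4}.\tag{10}$$

The upper bound follows from Markov's inequality.

*(ii) Lower bound: the first rounds.* Assume (C1) and (C2) with $\epsilon=1/20$. Then $|S_0(c)|\le c^{2/3}$ for $c\ge K/2$, and $\sigma_1(-j)\le K^{1/40}j^3$ for $j\ge1$. Note that $a_1\ge K/2$. With $u_j=m_jo_j\in[0,1)$, equations (9) and (8) give

$$s_j-s_{j-1}=u_j+m_{j-1}e_j+\Delta(m_j-m_{j-1}),\tag{11}$$

$$\Delta(a_{j+1}-a_j)+2a_{j+1}^{2/3}\ge u_ja_j/m_j.\tag{12}$$

Let $j_0=\lceil6\log_2(1/\Delta)\rceil$, so that $\sigma_1(-j_0)\le\Delta^{-1/2}$ for small $\Delta$. We show by induction that $s_{j-1}=j-1$ and $a_j\ge K2^{j-2}$ for $j\le j_0+1$.

Suppose that this holds for some $j\le j_0$. Then $m_{j-1}e_j\le2K^{1/40}j^3/a_j\le1/4$ and $\Delta\sigma_1(-j)\le1/4$. By Lemma 6.3, round $j$ ends at $\sigma_1(-j)$, and (11) gives $u_j\ge1/2$. If $a_{j+1}<2a_j$, then (12) yields

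$$\Delta m_j+4m_ja_j^{-1/3}\ge\tfrac12.$$

This is impossible, because the left side tends to zero uniformly in $j\le j_0$. The induction is complete, and $a_j\ge\Delta^{-6}$ for all $j>j_0$.

*(iii) Lower bound: the remaining rounds.* For $j>j_0$, inequality (12) gives $(1+2\Delta)a_{j+1}\ge a_j(1+u_j/(\Delta m_j))$. By concavity of the logarithm,

$$\log(a_{j+1}/a_j)\ge u_jf(\Delta m_j)-2\Delta.\tag{13}$$

Fix $A\ge1$, and let $j_1$ be the last index with $m_{j_1}\le A/\Delta$. For $j_0<j\le j_1+1$, we have $m_{j-1}e_j\le2A\Delta^5$. Summing (11) therefore gives

$$s_{j_1}\le j_0+\sum_{j_0<j\le j_1}u_j+A+1.$$

Round $j_1+1$ has not ended by count $A/\Delta$, so Lemma 6.3 gives $d_1(A/\Delta)\le s_{j_1}+A+1$.

Give each index $i\le d_1(A/\Delta)$ the weight $u_j$ if $i=s_j$ with $j_0<j\le j_1$, and the weight zero otherwise. By the last two bounds, these weights fall short of one by at most $j_0+2A+2$ in total. Summing (13) yields

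$$\log(W+1)\ge\sum_{i\le d_1(A/\Delta)}f(\Delta\sigma_1(-i))-(j_0+2A+2)f(\Delta)-2A.$$

Multiply by $\sqrt\Delta$. The last two terms then vanish in the limit, and the sum differs from $\Sigma$ by at most $4/\sqrt A$ in mean. Let $A\to\infty$. □

### 6.3. Stepsizes that decay more slowly

A larger stepsize shortens each repair but adds noise. The next theorem gives the exact balance.

THEOREM 6.3. *Let $M=1$ and $1/2<\omega<1$. In the limit (7), $\log\theta/\log(1/\Delta)$ converges in probability to*

$$\gamma(\omega)=\begin{cases}\dfrac2\omega,&\omega\le2/3,\\[2mm]\dfrac{2-\omega}{2\omega(1-\omega)},&\omega\ge2/3.\end{cases}$$

*The minimum of $\gamma$ is $3$, attained only at $\omega=2/3$.*

PROOF. Put $\Lambda(c)=-\log b(c)$, which has order $c^{1-\omega}$ for $c\ge2$. Note that $(1-\omega)\gamma=\max(2/\omega-2,\ 1/\omega-1/2)$. The statement about the minimum follows from $2-\omega-6\omega(1-\omega)=(3\omega-2)(2\omega-1)$.

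*(i) Upper bound.* Fix $\delta>0$, and let $n_1=\lceil\Delta^{-2/\omega-\delta}\rceil$. By Lemma 4.2(i), with high probability $b(c)X_R(c)\ge\Delta/2$ for all $c\ge n_1$ and both $R$. Then $X_1(c)\ge X_1(1)$ for such $c$, so $m_J<n_1$. If $a_j\ge n_1$, we also have

$$\frac{e_j}{b(a_j)}\le4\Delta X_0(a_j),\qquad \frac{o_j}{b(a_j)}\le\frac{2m_j^{-\omega}}{\Delta}X_0(a_j).$$

For the first such $j$, equation (8) gives $(1-4\Delta)X_0(a_j)\le(K+3)/b(n_1)$. Iterating (8) from there gives

$$\Lambda(a_{J+1})\le\Lambda(n_1)+C\log(1/\Delta)+\sum_{j\ge1:\,m_j<n_1}\bigl[5\Delta+\log(1+2m_j^{-\omega}/\Delta)\bigr].$$

This inequality is trivial if no such $j$ exists. By Lemma 4.2(iii), the sum has mean at most

$$C\Delta n_1^{1-\omega/2}+C\log(1/\Delta)\sum_{c\le\Delta^{-1/\omega}}c^{-\omega/2}+\frac C\Delta\sum_{\Delta^{-1/\omega}<c<n_1}c^{-3\omega/2}.$$

Each of these terms, and also $\Lambda(n_1)$, is at most $C\log(1/\Delta)\,\Delta^{-(1-\omega)\gamma-\delta}$. Markov's inequality gives $\theta\le\Delta^{-\gamma-2\delta/(1-\omega)}$ with high probability.

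*(ii) The lower bound $2/\omega$.* Fix a small $\epsilon>0$. Let $g(c)$ be the value of $y-\Delta-Y_1(c)$ just after the visit that raises $c_1$ to $c$. Then $g(c)\le2$. To pass from $g(c)$ to $g(c+1)$, add $o_i+e_{i+1}$ if $c=m_i$, and then multiply by $1-\alpha_{c+1}$.

Take $c$ and $k$ as in Lemma 4.2(ii). Since $y\ge-\alpha_k$ after the visit that raises $c_1$ to $k$,

$$c^{-\omega/2}-\Delta-\alpha_k\le g(k)\le\frac2c+\sum_{i:\,c\le m_i<k}(o_i+e_{i+1}).$$

Hence there is an almost surely finite $c_*$, depending only on the signs, such that

$$\sum_{i:\,c\le m_i<c+2c^{\omega+\epsilon}}(o_i+e_{i+1})\ge\tfrac13c^{-\omega/2}\qquad\text{for }c_*\le c\le(2\Delta)^{-2/\omega}.\tag{14}$$

In particular, $\theta\ge m_J\ge\lfloor(2\Delta)^{-2/\omega}\rfloor$ with high probability.

*(iii) The lower bound for $\omega>2/3$.* Put $\beta=1-\omega/2-\epsilon$. Because $\omega>2/3$, we can take $\epsilon$ so small that

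$$\frac{\omega/2-\epsilon}{1-\omega}>\frac\omega\beta.\tag{15}$$

Let $n_2=(16\Delta)^{-1/\omega}$, and let $j_2$ be the first index with $m_{j_2}>n_2$. It exists with high probability by part (ii). Let $N_j$ be the number of clean rounds among the first $j$. We show by induction that, with high probability, for all $j\le j_2$,

$$\Lambda(a_j)\ge\log(K/2)+N_{j-1},\qquad a_{i+1}\ge m_i\quad(i<j).\tag{16}$$

The case $j=1$ follows from $K\le X_0(a_1)\le2/b(a_1)$.

Assume (16) for $j$. Then $o_i+e_{i+1}\le3m_i^{-\omega}$ for $i<j$. Put $n=\min(m_j,n_2)$. Each window in (14) that lies below $n$ contains at least $c^{\omega/2}/9$ of the $m_i$. For large $n$, the interval $[n/2,n]$ contains at least $n^{1-\omega-\epsilon}/C$ disjoint windows. Therefore

$$\min(m_j,n_2)\le C_*j^{1/\beta},\tag{17}$$

where $C_*$ is almost surely finite and depends only on the signs.

By the strong law, $\inf_j(N_{j-1}-j/3)$ is finite, and its law does not depend on $K$ or $\Delta$. So, on one event of high probability, (16) implies

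$$a_j\ge(\log K+j)^{1/(1-\omega)}/C.\tag{18}$$

Now suppose $j<j_2$, and write $\alpha=m_j^{-\omega}$. Then $\Delta\le\alpha/16$. Since $K\to\infty$, relations (15), (17), and (18) give $a_j^{-\omega/2+\epsilon}\le\alpha/16$, on an event of high probability that does not depend on $j$. In particular, $a_{j+1}\ge m_j$ and $e_j\le\alpha/8$. Since $a_1\to\infty$, Lemma 4.2(i) also lets us assume that $|Y_0(c)|\le c^{-\omega/2+\epsilon}$ for all $c\ge a_1$.

If round $j$ is clean, it ends after one iteration, with $o_j\ge\alpha/2$. Equation (8) then gives

$$\frac{\alpha/8}{b(a_{j+1})}\ge X_0(a_{j+1})\ge X_0(a_j)+\frac{o_j}{b(a_j)}\ge\frac{7\alpha/16}{b(a_j)}.$$

Thus $\Lambda(a_{j+1})\ge\Lambda(a_j)+1$. If the round is not clean, we still have $\Lambda(a_{j+1})\ge\Lambda(a_j)$. This proves (16) for $j+1$.

At $j=j_2$, inequalities (17) and (18) give $a_{j_2}\ge(n_2/C_*)^{\beta/(1-\omega)}/C$. The resulting exponent of $1/\Delta$ is $\beta/(\omega(1-\omega))$, which tends to $\gamma(\omega)$ as $\epsilon\to0$. □

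## 7. Comparison with a single counter

On the one-unit instance, the algorithm receives the same observation whichever order it places. Its slowness is therefore not due to a lack of information. We first express the loss as regret. Let $W_N$ count the wrong decisions among the first $N$, so that the expected regret is $\Delta\,\mathbb EW_N$.

COROLLARY 7.1. *Let $M=1$ and $\omega=1$. For every sufficiently large fixed price $K$,*

$$\sup_{0<\Delta\le1/2}\Delta\,\mathbb EW_N=\Theta\bigl(N/\log^2N\bigr)\qquad(N\to\infty).$$

PROOF. Choose $z>0$ with $\mathbb P\{Z>z\}>1/2$. Theorem 6.2 holds along every sequence satisfying (7). Hence, for every large $K$ and all sufficiently small $\Delta$, we have $\mathbb P\{\sqrt\Delta\log W>z\}\ge1/2$.

Take $\Delta=z^2/\log^2N$. Then $\mathbb P\{W>N\}\ge1/2$, while $\mathbb P\{m_J>N/2\}\le C\Delta^{-4}/N\to0$. If $W>N$ and $m_J\le N/2$, then $W_N\ge N/2$. This proves the lower bound.

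The upper bound is trivial for $\Delta\le1/\log^2N$. For larger $\Delta$, inequality (10) and the bound $\|\Sigma\|_2\le2\pi$ give

$$\mathbb P\{\theta>\sqrt N\}\le\mathbb P\{\Sigma>\tfrac14\sqrt\Delta\log N\}+\frac{CK}{\Delta^4N^{1/4}}\le\frac{64\pi^2}{\Delta\log^2N}+\frac{CK\log^8N}{N^{1/4}}.$$

Now use $\mathbb EW_N\le\sqrt N+N\,\mathbb P\{\theta>\sqrt N\}$. □

Suppose instead that both levels share one counter $c$. Then $y=\Delta+Y(c)-(K+\Delta)b(c)$, where $Y$ is distributed as $Y_0$. For $\omega=1$, Hoeffding's inequality gives regret $O(K+\sqrt N)$, uniformly in $\Delta$. For every $\omega$, Lemma 4.2(i) and $b(c)\le1/c$ give the last column of Table 1.

TABLE 1. Index $\theta$ of the last wrong decision for one unit, in probability, in the limit (7).

| Stepsize power | One counter per level | One shared counter |
|---|---|---|
| $1/2<\omega\le2/3$ | $\Delta^{-2/\omega+o(1)}$ | at most $\Delta^{-2/\omega+o(1)}$ |
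| $2/3<\omega<1$ | $\Delta^{-(2-\omega)/(2\omega(1-\omega))+o(1)}$ | at most $\Delta^{-2/\omega+o(1)}$ |
| $\omega=1$ | $\exp(\Theta(\Delta^{-1/2}))$ | at most $\Delta^{-2+o(1)}$ |

The harmonic rule gives the best of these bounds with a shared counter, and the worst time with separate counters. With separate counters, no power attains the exponent $2$ of a sample mean.

## 8. Conclusions

With its suggested stepsize, the ADP-lagged algorithm can need a nonelementary number of iterations on a one-period problem. It can also have nearly linear regret when deciding whether to buy a single unit. The cause is that one slope is updated under two visit counts, and the greedy decision selects which count advances. For one unit, raising the stepsize to the power $2/3$ gives the best power law, and sharing the counter removes the effect.

Our limit laws concern two-point rewards, zero initial slopes, and noise that is small relative to the price. They give worst-case lower bounds for the general problem, but we do not prove upper bounds for general instances. The tower also uses a stretch of exactly fair prices, whereas the results for one unit have a unique optimal decision. It remains open whether $\omega=2/3$ gives a convergence time that is polynomial in the number of units and periods.

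## Appendix. Proofs

**Proof of Lemma 4.1.** We bound each failure probability at one level and sum over the levels.

By Hoeffding's inequality, (C1) fails with probability at most $\sum_{c\ge K/2}2\exp(-c^{\epsilon/(2-\epsilon)}/2)$.

Suppose that (C2) fails at $c\in[n,2n)$, where $n$ is a power of two. Then $\max_{k\le n}S_R(k)$ or $d_R(n)$ is below $(2n)^{1/(2+\epsilon)}$. By the reflection principle, this has probability $O(n^{1/(2+\epsilon)-1/2})$. Sum over the powers of two $n\ge K^{\epsilon/2}/2$.

The first part of (C3) fails at $j$ with probability at most $e^{-j/18}$. By considering disjoint pairs of rounds, the second part fails with probability at most $(3/4)^{\epsilon j/2-2}$. Sum over $j\ge\sqrt K$. □

**Proof of Lemma 4.2.** (i) The variable $Y_R(c)$ is a weighted sum of signs, with variance $v_c=(1-\alpha_c)^2v_{c-1}+\alpha_c^2$. Since $c^\omega-1\le(c-1)^\omega$, we have $(1-\alpha_c)\alpha_{c-1}\le\alpha_c$. Induction gives $v_c\le\alpha_c$. Apply Hoeffding's inequality and the Borel–Cantelli lemma.

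(ii) Starting at $c$, take $\lfloor c^{\epsilon/2}\rfloor$ consecutive blocks of length $\lceil c^{\omega+\epsilon/2}\rceil$. Their total length is at most $2c^{\omega+\epsilon}=o(c)$, so all their stepsizes are asymptotic to $c^{-\omega}$. Over each block, $b$ is multiplied by at most $\exp(-c^{\epsilon/2}/2)\le1/c$. Thus $Y_1$ at the end of a block is within $1/c$ of the contribution of that block's own signs.

These contributions are independent. After multiplication by $c^{\omega/2}$, they are asymptotically normal with mean zero and variance $1/2$, uniformly over the blocks. Each is therefore below $-2c^{-\omega/2}$ with probability at least some fixed $q>0$. The failure probabilities $(1-q)^{\lfloor c^{\epsilon/2}\rfloor}$ are summable in $c$.

(iii) We may take $c$ large. The increments of $X_1$ are $w_k(\Delta+\eta_1(k))$, where $w_k=\alpha_k/b(k)$. The last $n=\lfloor c^\omega/2\rfloor$ weights up to $c$ are within a constant factor of their maximum $w$. A strict new minimum at $c$ forces

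$$V_i=\sum_{k=c-i+1}^cw_k\eta_1(k)<0\qquad(1\le i\le n).$$

Let $\rho$ be the first $i\ge1$ with $V_i\ge0$. Then $V_\rho\le w$ on $\{\rho\le n\}$, and symmetry gives $\mathbb P\{V_n>w\}\le\frac12\mathbb P\{\rho\le n\}$. Hence $\mathbb P\{\rho>n\}\le\mathbb P\{|V_n|\le w\}$. This is $O(n^{-1/2})$ by the Berry–Esseen theorem. □

**Proof of Lemma 6.1.** Define the *ceiling* and the *floor* of level $R$ by

$$U_R=S_R(c_R)-c_Ry_{R+1}\quad(R<M),\qquad L_R=S_R(c_R)-c_Ry_R\quad(R>0).$$

We read them only just before and just after visits to $R$. A visit adds the same sign to $S_R(c_R)$, $c_Ry_R$, and $c_Ry_{R+1}$, so it changes neither quantity. It ends with an ascent exactly when $S_R(c_R)>U_R$, and with a descent exactly when $S_R(c_R)=\lfloor L_R\rfloor$.

*Floors.* At an ascent from $R-1$, we have $0<y_R\le1/c_{R-1}$. Also $c_{R-1}>K$, because before the first such ascent $c_{R-1}y_R$ rises from $-K$ by at most one per visit. By (3), at every arrival from below,

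$$0<S_R(c_R)-L_R\le c_R/c_{R-1}\le\tfrac12.\tag{A.1}$$

This has three consequences.

- The integer $\lfloor L_R\rfloor$ starts at $-1$. Each descent from $R$, together with the following return, lowers it by exactly one.
- A clean round above $R-1$ lasts one iteration, so it is simple.
- A round above $R-1$ ends with $y_R=-u/c_R$, where $0\le u<1$. If the round is simple, then $u\ge1/2$.

During a round above $R$, the slope $y_R$ can only be raised by the projection, so $L_R$ can only fall. A clean round above $R$ leaves $L_R$ unchanged, because its single update produces $y_{R+1}\le0<y_R$.

Thus $\lfloor L_R\rfloor$ is nonincreasing, and it is at most every value taken by $S_R$ so far. In particular, $S_R<0$ at each descent from $R$. Before the first ascent from $R$, the descents occur exactly at $\sigma_R(-1),\sigma_R(-2),\dots$. Together with (A.1), this proves (i).

*The projection never lowers a slope.* We argue by induction on the iteration. As long as no slope has been lowered, $U_R$ starts at $K$ and changes only across rounds above $R$. After such a round,

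$$U_R=S_R(c_R)+u\,c_R/c_{R+1}.\tag{A.2}$$

This exceeds the previous ceiling, so $U_R\ge K$.

Consider a visit to $R<M$. If $J_R=0$, every $y_i$ with $i\ge R+2$ still equals $-K$ and cannot be lowered. Otherwise, let $c$ and $m$ be the values of $c_R$ and $c_{R+1}$ at the last descent to $R$. Let $c'>c$ be the new value of $c_R$. By (C1) and (3), the updated slope satisfies

$$y_{R+1}\ge-\frac1m-\frac{|S_R(c')-S_R(c)|}{c'}\ge-\frac1m-2c^{-\epsilon}\ge-\frac3m .$$

If $R+2\le M$, then at that descent $y_{R+2}=(S_{R+1}(m)-U_{R+1})/m\le-K/m$, and this slope has not changed since. As $K\ge3$, the projection lowers nothing. This completes the induction and also proves (ii).

*Ceilings.* Put $h_1=\lfloor K\rfloor+1$. After round $j$, put $h_{j+1}=\lfloor U_R\rfloor+1$. Since the ceiling increases, the $j$th ascent occurs at $c_R=\sigma_R(h_j)$. By (A.2) and (3),

$$h_{j+1}=h_j+1+\lfloor u\,\sigma_R(h_j)/m\rfloor,\qquad 2\le m\le\sigma_R(h_j)^\epsilon ,$$

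where $m$ is the value of $c_{R+1}$ at the end of the round. Now (2) gives $h_{j+1}\le h_j^{2+\epsilon}$. For a simple round, it also gives

$$h_{j+1}\ge\tfrac12h_j^{(2-\epsilon)(1-\epsilon)}\ge h_j^{2-4\epsilon}.$$

By (i) and (2), the rounds numbered up to $K^{1-\epsilon}$ are simple. Together with (C3), this shows that at least a third of the first $j$ rounds are simple, for every $j\le J_R$. Since $(2-4\epsilon)^{1/3}>1.2$, we obtain (iii).

*Counting descents.* Let $R\ge1$ and $J_R\ge\sqrt K$. By (C3), choose $i\in[(1-\epsilon)J_R,\,J_R-2]$ such that rounds $i$ and $i+1$ above $R$ are clean.

At the $i$th ascent from $R$, we have $y_R\le1$, so $\lfloor L_R\rfloor\ge-\sigma_R(h_i)\ge-h_i^{2+\epsilon}$. At the $(i+2)$th ascent, $\lfloor L_R\rfloor\le-d_R(\sigma_R(h_{i+2}))\le-h_{i+2}^{1-\epsilon}$. In between, $\lfloor L_R\rfloor$ changes only through descents from $R$, by one each time. Since $(2-4\epsilon)^2(1-\epsilon)>3$,

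$$J_{R-1}\ge h_{i+2}^{1-\epsilon}-h_i^{2+\epsilon}\ge h_i^3-h_i^{2+\epsilon}\ge h_i .$$

This proves (iv). □

**Proof of Lemma 6.2.** The ordering holds initially. Suppose that it has held through iteration $n$, and that iteration $n+1$ visits $R$. Only the inequality $c_R\le c_{R-1}^\epsilon$ can fail, so assume $R\ge1$.

Let $j=J_{R-1}$ and $i=J_R$ before the visit. Lemma 6.1(iii) gives $c_{R-1}\ge h^{R-1}_{j+1}\ge K^{1.2^j}$. It therefore suffices to show that

$$c_R+1\le K^{\epsilon\,1.2^j}.\tag{A.3}$$

*Case 1: $i=0$.* Here $j=d_R(c_R)$, so (C2) gives $c_R\le\max(K^{\epsilon/2},j^3)$. For large $K$, this implies (A.3) for all $j\ge0$.

*Case 2: $i\ge1$.* Lemma 6.1(iii) and (2) give

$$c_R+1\le\sigma_R(h^R_{i+1})\le(K+1)^{3^{i+1}}.$$

Lemma 6.1(i) and (2), applied at the first ascent from $R$, give $j\ge K^{1-\epsilon}$. If $i\ge\sqrt K$, then parts (iii) and (iv) of that lemma give $j\ge K^{1.2^{i/2}}\ge i^2$. Thus $j\ge K^{1/4}i$ whatever the value of $i$. For large $K$, it follows that $3^{i+1}\log(K+1)\le\epsilon\,1.2^j\log K$, which gives (A.3). □

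**Proof of Lemma 6.3.** The bounds on $e_j$ and $o_j$ follow from Step 3, since $y\le0$ just before an ascent and $y>0$ just before a descent.

During a stay at level $R$, the quantities $y$ and $\Delta+Y_R(c_R)$ obey the same recursion. Hence $y/b(c_R)-X_R(c_R)$ is constant during the stay. Comparing its values at the start of a stay and at later times gives (8), (9), and the description of $m_j$. By induction on $j$, $X_1$ has a strict new minimum at each $m_j$.

By Lemma 4.2(i), $X_R(c)\to\infty$ almost surely. So every stay at level $0$ ends, and $X_1$ has only finitely many new minima. The formulas for $W$ and $\theta$ count the visits made up to the last ascent. □
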